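# A Short Inductive Proof of the Linear Time (1/2)-Approximation for Unconstrained Submodular Maximization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Buchbinder, Feldman, Naor and Schwartz proved that their randomized double greedy algorithm finds, in linear time, a set whose expected value is at least half the maximum of a non-negative submodular function. We give a simpler proof of this theorem. The usual analysis fixes an optimal set, transforms it into the output one element at a time, and bounds the loss by cases. Our proof is a single induction in which no optimal set is chosen or transformed. The inductive step writes one number in two ways, and thereby bounds the optima of both subproblems at once.**

***Keywords*-Submodular Functions, Approximation Algorithms, Double Greedy**

## I. Introduction

Let $\mathcal N$ be a set of $n$ elements, and write $A+u$ for $A\cup\{u\}$ and $A-u$ for $A\setminus\{u\}$. A function $f:2^{\mathcal N}\to\mathbb R$ is *submodular* if

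$$f(A+u)-f(A)\ \ge\ f(B+u)-f(B)\qquad\text{whenever } A\subseteq B\subseteq\mathcal N-u .$$

Unconstrained Submodular Maximization (USM) asks for a set of largest value under a non-negative submodular function, which is accessed through a value oracle. Max-Cut and Max-DiCut are special cases.

Feige, Mirrokni and Vondrák [4] gave the first constant factor approximations for USM. They also showed that any constant ratio above $1/2$ requires exponentially many queries. Buchbinder, Feldman, Naor and Schwartz [2] reached $1/2$ with the algorithm now called *randomized double greedy*. This paper concerns the proof of their theorem.

### A. Our Results

We prove the main theorem of [2] (Theorem I.2 there), using nothing beyond the definition of submodularity.

**Theorem I.1 (Buchbinder et al. [2]).** *Given a non-negative submodular function $f$, one can compute in linear time a random set $S\subseteq\mathcal N$ such that*

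$$\mathbb E[f(S)]\ \ge\ \frac12\max_{Z\subseteq\mathcal N}f(Z)+\frac{f(\emptyset)+f(\mathcal N)}4\ \ge\ \frac12\max_{Z\subseteq\mathcal N}f(Z).$$

As in [2], linear time means $O(n)$ oracle queries and $O(n)$ further operations, which include arithmetic and biased coin tosses. The bound retains the terms $f(\emptyset)$ and $f(\mathcal N)$, which are needed in the application to Submodular Welfare in [2].

### B. Techniques

Deciding an element $u$ splits the remaining candidate sets into those that contain $u$ and those that do not. Let $M_1$ and $M_0$ be the best values in these two halves. The algorithm cannot compute them. It does know two non-negative marginal gains $a$ and $b$, and these satisfy

$$M_1\le M_0+a\qquad\text{and}\qquad M_0\le M_1+b .$$

Hence, for any probabilities $p+q=1$, the number $pM_1+q(M_0+a)$ is at least $M_1$, and the number $p(M_1+b)+qM_0$ is at least $M_0$. The double greedy probabilities are exactly those that make these two numbers equal. Their common value then bounds the optimum, whichever half contains it, and this is what the induction needs.

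The proof dispenses with the following parts of the analysis in [2].

- **The third solution.** There is no random sequence $OPT_i=(OPT\cup X_i)\cap Y_i$, and no case split on whether $u\in OPT$. The induction compares deterministic quantities, and takes the place of the conditioning and the telescoping sum.
- **The sign cases.** The preliminary lemma on the sum of the two marginals, and the three cases for their signs, give way to one observation: a move with negative gain is never made.
- **The explicit expectations.** Neither the expected gain nor the expected loss is evaluated. We use only that $pb=qa$, and its consequence that the larger gain has the larger probability.

### C. Related Work

The algorithm, the bound in Theorem I.1, and the idea of paying for losses with the growth of $f(X)+f(Y)$ all come from [2]. So does the use of submodularity in (1) below, and our inequality $pa+qb\ge pb+qa$ is another form of their $a^2+b^2\ge 2ab$. Following the best value that remains reachable is a standard device in dynamic programming. Our contribution is a leaner proof built from these ingredients. We do not claim a new reason for the ratio $1/2$, and since the earlier proofs are already short, the saving is modest in absolute terms.

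Buchbinder and Feldman [1] derandomized the algorithm by isolating the sufficient condition $pa+qb\ge2\max\{pb,qa\}$. Roughgarden and Wang [7] based an online algorithm on balancing the two losses in this maximum, and Iwata, Tanigawa and Yoshida [6] extended the analysis to $k$-submodular functions. The most compact account we know, and the closest to ours, is the summary by Ene and Nguyen [3, Section 3]. For non-negative marginals that are not both zero, they note that the two losses are equal and compute the slack in the condition. All four accounts use the third solution.

A simpler *algorithm* is plain greedy in a random order. The guarantee proved for it by Graur, Gupta, Pittu and Svensson [5] is $\sqrt2-1$, which does not yield Theorem I.1.

## II. An Inductive Analysis of the Randomized (1/2)-Approximation Algorithm

For $X\subseteq Y\subseteq\mathcal N$, let $[X,Y]$ denote the family of sets $Z$ with $X\subseteq Z\subseteq Y$. Fix any order of $\mathcal N$. Algorithm 1 is the algorithm of [2], written as a recursion that halves $[X,Y]$ until one set remains.

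> **Algorithm 1:** DoubleGreedy$(X,Y)$
>
> 1. **if** $X=Y$ **then return** $X$.
> 2. Let $u$ be the first element of $Y\setminus X$.
> 3. $a\leftarrow\max\{f(X+u)-f(X),\,0\}$.
> 4. $b\leftarrow\max\{f(Y-u)-f(Y),\,0\}$.
> 5. Let $p,q\ge0$ satisfy $p+q=1$ and $pb=qa$.\*
> 6. **with probability** $p$ **return** DoubleGreedy$(X+u,\,Y)$.
> 7. **otherwise return** DoubleGreedy$(X,\,Y-u)$.
>
> \* Thus $p=a/(a+b)$, except when $a=b=0$, where any fixed choice will do.

Let $V(X,Y)$ be the expected value of $f$ on the output of DoubleGreedy$(X,Y)$, and let $M(X,Y)$ be the maximum of $f$ over $[X,Y]$. The analysis consists of one lemma.

**Lemma II.1.** *For every submodular $f$ and all $X\subseteq Y\subseteq\mathcal N$,*

$$4V(X,Y)\ \ge\ 2M(X,Y)+f(X)+f(Y).$$

We first deduce the theorem.

*Proof of Theorem I.1:* Let $S$ be the output of DoubleGreedy$(\emptyset,\mathcal N)$. The first inequality of the theorem is Lemma II.1 divided by $4$, and the second holds because $f\ge0$. The $i$th call handles the $i$th element, using at most four queries and $O(1)$ other operations, with $X$ and $Y$ updated in place. The running time is therefore linear. ■

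*Proof of Lemma II.1:* We use induction on $|Y\setminus X|$. If $X=Y$, both sides equal $4f(X)$. Otherwise, take $u,a,b,p,q$ as in the algorithm, and put $M_1=M(X+u,Y)$ and $M_0=M(X,Y-u)$.

By submodularity, the marginal value of $u$ at any $Z\in[X,Y-u]$ lies between its marginal values at $Y-u$ and at $X$. Thus

$$-b\ \le\ f(Z+u)-f(Z)\ \le\ a. \tag{1}$$

Taking maxima over $Z$ gives $M_1\le M_0+a$ and $M_0\le M_1+b$. Since $qa=pb$, we may define

$$m\ =\ pM_1+q(M_0+a)\ =\ p(M_1+b)+qM_0 . \tag{2}$$

The first expression is at least $M_1$ and the second is at least $M_0$. So $m\ge\max\{M_1,M_0\}=M(X,Y)$.

A move with negative gain is never made. Indeed, if $f(X+u)<f(X)$, then $a=0$, and $b>0$ by (1), so $p=0$. Likewise, $q=0$ if $f(Y-u)<f(Y)$. Hence Lines 6 and 7, when executed, raise $f(X)+f(Y)$ by exactly $a$ and $b$, respectively. Applying the induction hypothesis to the two recursive calls, we get

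$$
\begin{aligned}
4V(X,Y)-f(X)-f(Y)\ &\ge\ p(2M_1+a)+q(2M_0+b)\\
&\ge\ p(2M_1+b)+q(2M_0+a)\\
&=\ 2m\ \ge\ 2M(X,Y).
\end{aligned}
$$

The second inequality says that $(p-q)(a-b)\ge0$, which holds because the larger gain has the larger probability. The equality is the sum of the two expressions in (2). ■
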